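# Descent conjugate gradient methods can diverge under Wolfe line searches when training a neural network on generic data

Claude

*Autonomous unpublished manuscript*

**Keywords:** Artificial neural networks; Conjugate gradient methods; Strong Wolfe conditions; Global convergence; Billiards

## Abstract

The convergence theorems for the truncated Polak–Ribière (PR⁺), truncated Hestenes–Stiefel (HS⁺), Hager–Zhang (HZ) and modified Hestenes–Stiefel (MHS⁺) methods assume a bounded level set, which neural networks need not have. We show that their conclusion can fail on ordinary training problems. Consider a network with $n$ inputs, one logistic hidden neuron and one output. Take almost any training set of at least $n+2$ patterns for which the model without a hidden layer has a best fit. Then there is an open set of initial weights from which HZ and MHS⁺ admit strong Wolfe steps along which the gradient norm stays bounded away from zero, or even tends to infinity. For $n=1$ the same holds for PR⁺ and HS⁺. The steps are chosen adversarially, but their relative line search errors are arbitrarily small and tend to zero. The proof shows that in a narrowing valley of the error surface the iterates follow a billiard trajectory in an ellipsoid, and that vanishing line search errors sustain this motion forever.

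## 1. Introduction

Batch training of a feedforward neural network is a smooth unconstrained minimization problem. For a network with $n$ inputs, one hidden neuron and one output, the error function is

$$E(w)=\sum_{i=1}^P \ell_i\big(v\,\phi(x^T\bar\xi_i)+c\big),\qquad w=(x,v,c)\in\mathbb R^{n+3}. \tag{1.1}$$

Here $\xi_i\in\mathbb R^n$ is the $i$th input and $\bar\xi_i=(1,\xi_i)$. The vector $x=(b,a)$ holds the bias and input weights of the hidden neuron, $\phi$ is its activation function, and $v,c$ are the output weight and bias. The classical choice is $\phi=\sigma$, the logistic function, and $\ell_i(N)=\frac12(\sigma(N)-t_i)^2$, where $t_i$ is the target.

Conjugate gradient methods have long been used for training [10]. They compute

$$w_{k+1}=w_k+\eta_kd_k, \tag{1.2}$$

where $\eta_k>0$ is the learning rate and $d_k$ combines $g_k=\nabla E(w_k)$ with $d_{k-1}$.

Powell [15] showed that the formulas of Hestenes and Stiefel [7] and of Polak and Ribière [12] can cycle on a nonconvex function. Gilbert and Nocedal [5] proved that the truncated versions HS⁺ and PR⁺ satisfy

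$$\liminf_{k\to\infty}\|g_k\|=0 \tag{1.3}$$

under Wolfe line searches and a sufficient descent condition. Hager and Zhang [6] obtained (1.3) for a method that has sufficient descent built in. Livieris and Pintelas [8] combined a modified secant equation [18] with the descent device of [19] and proved (1.3) for the resulting restart-free training algorithm MHS⁺.

These theorems require a bounded level set and a Lipschitz continuous gradient. It is asserted in [8] that both requirements always hold in network training, but neither holds in general. Network errors need not have globally Lipschitz gradients [17], and training trajectories can be unbounded [4]. This leaves the question of whether (1.3) nevertheless holds for networks.

The counterexamples in the literature are of two kinds, and neither answers this question. The first kind concerns untruncated conjugate gradient or quasi-Newton methods on specially built objectives [2,9,15]. The recent result of Diao [3] belongs here, and covers BFGS and HS for all strong Wolfe constants. The second kind concerns gradient methods without line search, on specially built functions whose gradient is only locally Lipschitz [11,17].

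In this paper we answer the question negatively, without designing the objective. Under explicit nondegeneracy conditions on the data, we find an open set of initial weights from which HZ and MHS⁺ can violate (1.3). For one input, and under one more condition, so can PR⁺ and HS⁺. The conditions hold for almost every training set of at least $n+2$ patterns for which the model without a hidden layer has a best fit. In the failing runs:

- every step satisfies the strong Wolfe conditions, and every direction gives sufficient descent;
- no truncation occurs, and Powell's orthogonality test for restarting [14] is never triggered;
- the relative line search error is below any prescribed tolerance and is $O(1/k)$.

If the errors are only required to be below the tolerance and to tend to zero, one can even have $\|g_k\|\to\infty$. The learning rates are selected by us among the admissible ones, and we make no claim about exact line searches.

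The proof uses two classical facts in a new setting. On a quadratic, conjugate gradients started with an arbitrary direction produce orthogonal consecutive gradients but need not terminate [1,13]. Billiards in an ellipsoid preserve Joachimsthal's integral [16]. We show that (1.1) has an infinite valley in which the rescaled iteration is asymptotically such a billiard, and that the learning rate can correct the drift away from it.

Section 2 specifies the methods, and Section 3 proves the divergence theorem. Section 4 verifies its assumptions for almost all data and for an explicit classification problem, and treats wider networks. Section 5 concludes.

## 2. Restart-free conjugate gradient training algorithms

Let $s_k=w_{k+1}-w_k$ and $y_k=g_{k+1}-g_k$. In this section we abbreviate $g=g_k$, $d=d_{k-1}$, $s=s_{k-1}$ and $y=y_{k-1}$. All four methods start with $d_0=-g_0$. The first three take $d_k=-g+\beta_kd$, where

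$$\beta_k^{\rm PR+}=\max\Big\{\frac{g^Ty}{\|g_{k-1}\|^2},0\Big\},\qquad \beta_k^{\rm HS+}=\max\Big\{\frac{g^Ty}{d^Ty},0\Big\},$$

$$\beta_k^{\rm HZ}=\max\Big\{\frac{g^Ty}{d^Ty}-\frac{2\|y\|^2\,g^Td}{(d^Ty)^2},\ \frac{-1}{\|d\|\min\{\bar\eta,\|g_{k-1}\|\}}\Big\},$$

and $\bar\eta>0$ is a constant. The MHS⁺ method takes

$$d_k=-\Big(1+\beta_k\frac{g^Td}{\|g\|^2}\Big)g+\beta_kd,\qquad \beta_k=\max\Big\{\frac{g^T\tilde y}{d^T\tilde y},0\Big\}.$$

Here $\tilde y=y$ if $\|s\|>1$, and otherwise

$$\tilde y=y+\frac{\max\{\theta,0\}}{s^Tr}\,r,\qquad \theta=2\big(E(w_{k-1})-E(w_k)\big)+(g_k+g_{k-1})^Ts .$$

We consider the two choices tested in [8], namely $r=s$ and $r=y$.

**Algorithm 1.** Restart-free conjugate gradient training

- *Step 1.* Choose $w_0$, $0<\sigma_1<\frac12$ and $\sigma_1<\sigma_2<1$. Put $k=0$.
- *Step 2.* Stop if $g_k=0$. Otherwise form $d_k$ by the chosen formula.
- *Step 3.* Select any $\eta_k>0$ for which the point (1.2) satisfies
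$$E(w_{k+1})\le E(w_k)+\sigma_1\eta_kg_k^Td_k,\qquad |g_{k+1}^Td_k|\le\sigma_2|g_k^Td_k|. \tag{2.1}$$
- *Step 4.* Increase $k$ by one and return to Step 2.

**Remark.** For $r=y$ the vector $\tilde y$ is a positive multiple of $y$, so the secant modification leaves $\beta_k$ unchanged.

## 3. Divergence analysis

Let $\phi$ and all $\ell_i$ be infinitely differentiable. The error of the model without a hidden layer is

$$F(z)=\sum_i\ell_i(z^T\bar\xi_i),\qquad z=(z_0,z_1)\in\mathbb R\times\mathbb R^n.$$

**Assumption 1.** $F$ has a stationary point $z^*$ whose Hessian $H$ is positive definite with distinct eigenvalues. There is $b_0$ with $\phi'(b_0)\ne0$ and $\Gamma\phi''(b_0)>0$, where

$$\Gamma=\sum_i\ell_i'(z^{*T}\bar\xi_i)\,(z^{*T}\bar\xi_i)^2.$$

**Assumption 2.** There is $c^\dagger$ such that

$$\sum_i\ell_i'(c^\dagger)=0,\quad \sum_i\ell_i''(c^\dagger)\ne0,\quad f:=\sum_i\ell_i'(c^\dagger)\xi_i\ne0,\quad F(c^\dagger,0)>F(z^*).$$

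**Assumption 3.** $n=1$, and $(z_0^*-c^\dagger,2z_1^*)$ is not an eigenvector of $H$.

Assumptions 1 and 2 hold throughout this section. Assumption 3 is imposed only for PR⁺ and HS⁺.

### 3.1. The valley

Put $\delta=1/v$, which will be small, and normalize directions $u$ to have $v$-component 1. If the $c$-component of $u$ is near $-\phi(b_0)$, a line with direction $u$ lies in a unique hyperplane

$$c=\bar c-\phi(\bar b)\,v$$

with $\bar b$ near $b_0$. We call $(\bar b,\bar c)$ the *base* of the line and restrict it to a small open neighborhood $\mathcal U$ of $(b_0,c^\dagger)$. On this hyperplane, with $Z=v(x-(\bar b,0))$,

$$E=\mathcal F(Z,\delta):=\sum_i\ell_i\Big(\bar c+\frac{\phi(\bar b+\delta Z^T\bar\xi_i)-\phi(\bar b)}{\delta}\Big).$$

This function is smooth in $(Z,\delta,\bar b,\bar c)$, including at $\delta=0$, where it equals $F((\bar c,0)+\phi'(\bar b)Z)$. The implicit function theorem gives a smooth solution $Z^*(\delta)$ of $\nabla_Z\mathcal F=0$ with

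$$Z^*(0)=\big(z^*-(\bar c,0)\big)/\phi'(\bar b).$$

The *valley* is the region where $Z$ lies in a fixed small neighborhood of $Z^*(\delta)$. Its floor is the curve $x=Y(v):=(\bar b,0)+\delta Z^*(\delta)$. Along the floor $dE/dv=-e(v)$, where

$$e=\delta^2\epsilon(\delta),\qquad \epsilon(\delta)=\partial_\delta\mathcal F(Z^*(\delta),\delta),\qquad \epsilon(0)=\frac{\Gamma\phi''(\bar b)}{2\phi'(\bar b)^2}>0. \tag{3.1}$$

The value of $\epsilon(0)$ follows from Taylor's formula for $\phi$ and $\nabla F(z^*)=0$. Define

$$K=\epsilon(\delta)\nabla_Z^2\mathcal F(Z^*(\delta),\delta)=\tfrac12\Gamma\phi''(\bar b)H+O(\delta).$$

For small $\mathcal U$ and $\delta$, the matrix $K$ lies in a compact set $\mathcal K$ of positive definite matrices with distinct eigenvalues. We describe a point of the valley and a direction $u$ by

$$h=\nabla_xE,\qquad \mu=\frac{u_x-Y'(v)}{e(v)},$$

and call $\mu$ the *slope* of $u$.

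**Lemma 3.1.** *The following estimates hold uniformly in the valley for bounded $h$ and bounded slopes.*

*(a) $\partial_vE=O(\delta)$ and $\partial_cE=O(\delta)$.*

*(b) Let $u,u^\circ$ be directions in the hyperplane with slopes $\mu,\mu^\circ$, and let a dot denote differentiation along $u$. There are a bilinear map $B$ and a vector $\kappa$, depending smoothly on the base, such that*

$$\dot h=K\mu+2\delta h+\delta B(h,\mu)+O(\delta^2),\qquad \dot\mu^\circ=2\delta\mu^\circ-\delta\kappa+O(\delta^2), \tag{3.2}$$

$$\nabla E^Tu/e=-1+h^T\mu+\delta h^TK^{-1}h+O(\delta^2), \tag{3.3}$$

$$u^T\nabla^2E\,u^\circ/e=\mu^TK\mu^\circ+2\delta(1+h^T\mu+h^T\mu^\circ)+\delta\big(B(h,\mu)^T\mu^\circ-\kappa^Th\big)+O(\delta^2). \tag{3.4}$$

*(c) Let $\omega$ be bounded, and replace $u$ by the normalization of $u-e\omega\nabla E$. The normalizing factor is $1+O(\delta^3)$, the $c$-component changes by $O(\delta^3)$, and the base changes by $O(\delta^2)$. The new slope, relative to the new base, is $\mu-\omega h+O(\delta^2)$.*

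**Proof.** Put $U=Z-Z^*(\delta)=v(x-Y(v))$ and write $E=\mathcal F(Z^*(\delta),\delta)+G(U,\delta)$. Both $G$ and $\nabla_UG$ vanish at $U=0$ for all $\delta$. Since $\nabla_UG=\delta h$, the vector $U/\delta$ is a smooth function of $(h,\delta)$, and

$$U=\delta\epsilon K^{-1}h+O(\delta^2).$$

The argument of $\ell_i$ is therefore $z^{*T}\bar\xi_i+O(\delta)$, and that of $\phi$ is $\bar b+O(\delta)$. Together with $\nabla F(z^*)=0$, this gives (a).

We have $\dot U=\delta(U+\epsilon\mu)$ and $\dot\delta=-\delta^2$. Hence

$$\dot h=\delta h+\nabla_U^2G\,(U+\epsilon\mu)+O(\delta^2),\qquad \dot E=-e+\delta^2h^T(U+\epsilon\mu)+O(\delta^4).$$

Expanding in $U$ gives (3.3) and the first formula in (3.2), where $B$ comes from the third derivative of $G$. The second formula follows from $e'/e=-2\delta+O(\delta^2)$ and $Y''=2\delta^3Z^*(0)+O(\delta^4)$. Each remainder is $\delta^2$ times a smooth function of $h$, the slopes and $\delta$. We may therefore write (3.3) for $u^\circ$, multiply by $e$ and differentiate along $u$, which gives (3.4).

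The first two statements of (c) follow from (a). They show that $\bar b$ changes by $O(\delta^3)$ and that $\bar c=c+\phi(\bar b)v$ changes by $O(\delta^2)$. Thus $e$ and $Y'$ change by $O(\delta^4)$, while $u_x$ becomes $u_x-e\omega h+O(\delta^5)$. □

### 3.2. The limiting billiard

For $K\in\mathcal K$ and $W>0$, let $\mathcal Z(K,W)$ be the set of pairs $(h,\mu)$ satisfying

$$h^TK^{-1}h=W,\qquad h^T\mu=-1,\qquad \big(\mu+2h/\|h\|^2\big)^TK\mu=0. \tag{3.5}$$

An *orbit* starts in this set and follows the recursion

$$\tau_k=\frac{2}{\mu_k^TK\mu_k},\qquad h_{k+1}=h_k+\tau_kK\mu_k,\qquad \mu_{k+1}=\mu_k-\frac{2h_{k+1}}{\|h_{k+1}\|^2}. \tag{3.6}$$

The points $K^{-1}h_k$ are the successive impacts of a billiard ball with velocities $\mu_k$ in an ellipsoid, and $h_k$ is the normal at the $k$th impact.

**Lemma 3.2.** *The set $\mathcal Z(K,W)$ is compact and invariant under (3.6), and $h_k^Th_{k+1}=0$ along every orbit. A bounded pair satisfying (3.5) up to a small error $\Delta$ is within $O(\Delta)$ of $\mathcal Z(K,W)$, uniformly for $K\in\mathcal K$ and $W$ in a compact subset of $(0,\infty)$.*

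**Proof.** The second equation in (3.5) says that $\mu=-h/\|h\|^2+j$ with $j\perp h$. The third then reads $j^TKj=h^TKh/\|h\|^4$. This proves compactness. Rescaling $h$ and then $j$ proves the distance estimate.

The third equation is also equivalent to $\tau_kh_k^TK\mu_k=-\|h_k\|^2$, that is, to $h_k^Th_{k+1}=0$. Moreover $h_{k+1}^T\mu_k=1$, so $h_{k+1}^T\mu_{k+1}=h_k^T\mu_{k+1}=-1$. It follows that

$$\tau_k\mu_k^TK\mu_{k+1}=(h_{k+1}-h_k)^T\mu_{k+1}=0.$$

Finally, $h^TK^{-1}h$ changes by $\tau_k\mu_k^T(h_k+h_{k+1})=0$. □

Along an orbit put $R_k=\|h_k\|^2/\|h_{k+1}\|^2$ and $X_k=R_k\tau_k/\tau_{k-1}$. The effect of a line search error will be measured by

$$S_k=R_k-R_{k-1}+\begin{cases}0,&\text{HS}^+,\\ X_k-X_{k+1},&\text{PR}^+,\\ -2(1+R_{k-1})(X_k-1),&\text{HZ},\\ -(X_k-1),&\text{MHS}^+.\end{cases} \tag{3.7}$$

The next lemma shows that for HZ and MHS⁺ every orbit responds to such errors.

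**Lemma 3.3.** *For HZ and MHS⁺ there are an integer $L$ and a number $s_*>0$ such that $\sum_{k=1}^{L-2}S_k^2\ge s_*$ for every orbit, every $K\in\mathcal K$ and every $W>0$.*

**Proof.** The scaling $(h,\mu)\mapsto(\lambda h,\mu/\lambda)$ preserves $S_k$, so we may take $W=1$. By compactness it suffices to exclude an orbit with $S_k=0$ for all $k\ge1$. Along any orbit the partial sums of $\log X_k$ telescope and are bounded.

For MHS⁺, the equations $S_k=0$ show that the partial sums of $X_k-1$ are bounded too. Since $X_k-1-\log X_k\ge0$, we get $X_k\to1$.

For HZ, they give $X_k=(1+Q_k)/2$, where $Q_k=(1+R_k)/(1+R_{k-1})$. The nonnegative numbers $\log X_k-\frac12\log Q_k$ have bounded partial sums. Hence $Q_k\to1$ and again $X_k\to1$.

In both cases $R_k-R_{k-1}\to0$. A limit of shifts of the orbit is therefore a two-sided orbit with $X_k=1$ and constant $R_k$. Since $\|h_k\|$ is bounded above and away from zero, $R_k=1$. Thus $\|h_k\|$ and $\tau_k$ are constant, and (3.6) gives

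$$h_{k+1}-2h_k+h_{k-1}=-\frac{2\tau_0}{\|h_0\|^2}Kh_k .$$

Use an orthonormal eigenbasis of $K$, with eigenvalues $\lambda_j$. By boundedness, each coordinate that is not identically zero has the form $h_k^j=A_j\cos(k\varphi_j+\psi_j)$, and the $\varphi_j\in(0,\pi]$ are distinct.

The nonconstant part of $(h_k^j)^2$ has frequency $2\varphi_j$. Two coordinates share this frequency, up to sign and modulo $2\pi$, only if their angles add up to $\pi$. So at most two share it. Both $\sum_j(h_k^j)^2$ and $\sum_j(h_k^j)^2/\lambda_j$ are constant and the $\lambda_j$ are distinct, so each $(h_k^j)^2$ is constant.

The relation $h^j_{k+1}+h^j_{k-1}=2\cos\varphi_j\,h_k^j$ now forces $\varphi_j\in\{\pi/2,\pi\}$. The identity $h_k^T(h_{k-1}+h_{k+1})=0$ excludes $\pi$. Only one coordinate is then nonzero, which contradicts $h_k^Th_{k+1}=0$. □

For PR⁺ and HS⁺ there are orbits with $S_k\equiv0$, and we need to locate them. Here $n=1$, and we take $L=4$. In the plane, Lemma 3.2 and the relations $h_{k+2}^T\mu_{k+1}=1=-h_k^T\mu_{k+1}$ give

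$$(h_{k+2},\mu_{k+2})=-(h_k,\mu_k). \tag{3.8}$$

Let the eigenvalues of $K$ be proportional to $1\pm\lambda$, with $0<\lambda<1$. Orient the plane so that $K^{1/2}\mu_k$ turns by $+\pi/2$ at each step. Let $\chi$ be the angle from the leading eigenvector to $K^{1/2}\mu_0$, and let $\mathbf e_0,\mathbf e_1$ be the unit vectors along $K^{1/2}\mu_0$ and $K^{1/2}\mu_1$. By (3.6) and (3.8),

$$K^{-1/2}h_0=-\frac{\sqrt{\tau_0}\,\mathbf e_0+\sqrt{\tau_1}\,\mathbf e_1}{\sqrt2},\qquad K^{-1/2}h_1=\frac{\sqrt{\tau_0}\,\mathbf e_0-\sqrt{\tau_1}\,\mathbf e_1}{\sqrt2}.$$

Using $h_0^Th_1=0$, we find

$$A:=\frac{\tau_1}{\tau_0}=\frac{1+\lambda\cos2\chi}{1-\lambda\cos2\chi},\qquad R:=R_1=\frac{1+\varrho}{1-\varrho},\qquad \varrho=\frac{\lambda\sin2\chi}{\sqrt{1-\lambda^2\cos^22\chi}}.$$

Consequently $S_2=-S_1$, and

$$S_1=R-\frac1R\quad(\text{HS}^+),\qquad S_1=\frac{(1+A)(R^2A-1)}{RA}\quad(\text{PR}^+).$$

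Call $\chi$ *regular* if $S_1\ne0$. For HS⁺ the irregular angles are the multiples of $\pi/2$.

For PR⁺, the function $R^2A$ exceeds 1 on $[0,\pi/4]$ and decreases strictly on $[\pi/4,\pi/2]$. A shift by $\pi/2$ inverts both $R$ and $A$. So the irregular angles form a single class $\chi^\circ$ modulo $\pi/2$, with $\pi/4<\chi^\circ<\pi/2$. The function

$$\Theta(\chi)=\frac{A^{1/2}-A^{-1/2}}{2S_1} \tag{3.9}$$

has the sign of $(A-1)(R^2A-1)$. It is therefore positive near the left end and negative near the right end of each maximal interval of regular angles.

### 3.3. The iteration in the valley

We now return to Algorithm 1. Let $u_k$ be the normalization of $d_k$, and put $\tau_k=v_{k+1}-v_k$ and $\delta_k=1/v_k$. At $w_k$, let $h_k=\nabla_xE$, and let $\mu_k^-$ and $\mu_k$ be the slopes of $u_{k-1}$ and $u_k$. Evaluate $e_k$ and $K_k$ at $w_k$ using the base of the incoming line. Define $\omega_k$ by requiring that $d_k$ be a positive multiple of $u_{k-1}-e_k\omega_kg_k$, and set

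$$p_k=-\frac{g_k^Tu_k}{e_k},\quad q_k=\frac{g_k^Tu_{k-1}}{e_k},\quad \pi_k=\omega_k\|g_k\|^2,\quad m_k=(\mu_k^-)^TK_k\mu_k,\quad W_k=h_k^TK_k^{-1}h_k.$$

The number $q_k$ is the scaled error of the line search ending at $w_k$. By Lemma 3.1,

$$p_k=\pi_k-q_k+O(\delta^3),\qquad h_k^T\mu_k=1-p_k+O(\delta),\qquad \mu_k=\mu_k^--\omega_kh_k+O(\delta^2).$$

In particular, when $q_k=0$, the equations (3.5) at level $W^*$ amount to $W_k=W^*$, $\pi_k=2$ and $m_k=0$, up to $O(\delta)$.

We group the steps into blocks of length $L$. Within a block we number the iterates $0,\dots,L$ and write $\delta,K$ for the values at its start. The matrix $K_k$ changes by $O(\delta^2)$ per step.

**Lemma 3.4.** *Let $W^*$ range over a compact subset of $(0,\infty)$, and let $\delta\le\Delta$ with $\Delta$ sufficiently small. Suppose that a block starts in the valley with $q_0=0$, and that $(h_0,\mu_0)$ is within $\Delta$ of the initial point of an orbit in $\mathcal Z(K,W^*)$. Prescribe $q=(q_1,\dots,q_{L-2})$ with $\|q\|\le\Delta$, and $q_{L-1}=q_L=0$.*

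*Then there are learning rates that produce these errors and keep $(h_k,\mu_k)$ and $\tau_k$ within $O(\Delta)$ of their values on the orbit. Moreover, $\beta_1,\dots,\beta_L>0$, $m_L=O(\delta)$, and*

$$\pi_L=\pi_0+\sum_{k=1}^{L-2}S_kq_k+O(|m_0|+\delta+\Delta^2), \tag{3.10}$$

$$W_L=W_0-(\pi_0-2)\sum_{k=0}^{L-1}\tau_k+O(\|q\|+|m_0|+\delta+\Delta^2). \tag{3.11}$$

**Proof.** For bounded $\tau$, Lemma 3.1 shows that $E(w_k+\tau u_k)$ is strictly convex in $\tau$, with derivative

$$e_k\big(-p_k+\tau\,\mu_k^TK\mu_k+O(\delta)\big). \tag{3.12}$$

The prescribed $q_{k+1}$ is therefore attained with

$$\tau_k=\frac{p_k+q_{k+1}}{\mu_k^TK\mu_k}+O(\delta),\qquad h_{k+1}=h_k+\tau_kK\mu_k+O(\delta).$$

Put $\hat y=h_k-h_{k-1}$. Near the orbit, $g_k^Ty_{k-1}=h_k^T\hat y+O(\delta^2)$ is close to $\|h_k\|^2$, and $q_k$ is small. Thus $\beta_k>0$ in all four methods. Up to $O(\delta)$, their formulas give

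$$\omega_k=\begin{cases}(p_{k-1}+q_k)/h_k^T\hat y,&\text{HS}^+,\\[2pt] (p_{k-1}+q_{k-1})/h_k^T\hat y,&\text{PR}^+,\\[2pt] (p_{k-1}+q_k)\big/\big(h_k^T\hat y-2q_k\|\hat y\|^2/(p_{k-1}+q_k)\big),&\text{HZ},\\[2pt] (p_{k-1}+q_k)/h_k^T\hat y+q_k/\|h_k\|^2,&\text{MHS}^+.\end{cases} \tag{3.13}$$

For PR⁺ we used $d_{k-1}=(1+O(\delta^3))u_{k-1}/(e_{k-1}\omega_{k-1})$, which gives the sharper relation

$$\omega_kg_k^Ty_{k-1}=(e_{k-1}/e_k)\pi_{k-1}+O(\delta^3). \tag{3.14}$$

For MHS⁺ with $r=s$, (3.12) gives $\theta=O(\delta^3)$, whereas $u_{k-1}^Ty_{k-1}$ has exact order $\delta^2$. The secant modification thus changes $\beta_k$ by a factor $1+O(\delta)$.

Without their remainders these recursions are smooth near the orbit, and they reduce to (3.6) on it when $q=0$. Induction over the $L$ steps proves the closeness assertion. From now on, coefficients of $O(\Delta)$ quantities are evaluated on the orbit.

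Define

$$\zeta_k=(e_{k-1}/e_k)p_{k-1}+q_k-\omega_kg_k^Ty_{k-1}=(1+O(\delta^3))\,y_{k-1}^Tu_k/e_k. \tag{3.15}$$

For HS⁺ we have $\zeta_k=0$ exactly. For the other methods, (3.13) and (3.14) give

$$\zeta_k=\begin{cases}q_k-q_{k-1}+O(\Delta^2),&\text{PR}^+,\\ -2(1+R_{k-1})q_k+O(\delta+\Delta^2),&\text{HZ},\\ -q_k+O(\delta+\Delta^2),&\text{MHS}^+.\end{cases} \tag{3.16}$$

Next we integrate (3.4) over a step, taking for $u^\circ$ the following or the preceding direction. To place $u^\circ$ in the hyperplane we change its $c$-component by $O(\delta^3)$. By Lemma 3.1(a), this changes its product with a gradient by only $O(\delta^4)$. We obtain

$$\zeta_k=\tau_{k-1}m_k+O(\delta),\qquad y_k^Tu_{k-1}/e_k=\tau_km_k+O(\delta). \tag{3.17}$$

Since $q_{L-1}=q_L=0$, (3.13) gives $\zeta_L=O(\delta)$, and hence $m_L=O(\delta)$.

Multiplying $e_k\omega_kg_k=u_{k-1}-(1+O(\delta^3))u_k$ by $g_{k+1}$ gives

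$$\omega_kg_k^Tg_{k+1}=y_k^Tu_{k-1}/e_k+q_k-q_{k+1}+O(\Delta^2).$$

Insert this in the definition of $\zeta_{k+1}$, and use $\omega_{k+1}/\omega_k=R_k+O(\Delta)$ and $e_k/e_{k+1}=1+2\delta\tau_k+O(\delta^2)$. The result is

$$\pi_{k+1}-\pi_k=(1-R_k)(q_{k+1}-q_k)-\zeta_{k+1}+4\delta\tau_k+R_k\,y_k^Tu_{k-1}/e_k+O(\Delta^2). \tag{3.18}$$

Summing and using (3.17), we get

$$\pi_L-\pi_0=\sum_{k=1}^{L-1}\big[(R_k-R_{k-1})q_k+(X_k-1)\zeta_k\big]+O(|m_0|+\delta+\Delta^2).$$

By (3.16), this is (3.10). Finally,

$$W_{k+1}-W_k=\tau_k\mu_k^T(h_k+h_{k+1})+O(\delta)=\tau_k(2-\pi_k+q_k+q_{k+1})+O(\delta).$$

By (3.16)–(3.18), $\pi_k-\pi_0=O(\|q\|+|m_0|+\delta+\Delta^2)$, and (3.11) follows. □

Subsequently, we show that errors of size $O(\delta)$ keep the iteration near the billiard forever. For PR⁺ and HS⁺, the angle $\chi$ of a block is that of the actual vector $K^{1/2}\mu_0$. Since $K$ is within $O(\delta)$ of a multiple of $H$, we define regularity and $\Theta$ using the value of $\lambda$ for $H$.

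**Lemma 3.5.** *Fix $C_0>0$, a compact interval $J\subset(0,\infty)$ and a compact set $\mathcal U_0\subset\mathcal U$. For PR⁺ and HS⁺, also fix a compact set $I_0$ of regular angles. There are $C,\delta_*>0$ with the following property.*

*Suppose that an iterate in the valley has $q_k=0$, $\delta_k\le\delta_*$, base in $\mathcal U_0$ and, where applicable, angle in $I_0$. Suppose that $(h_k,\mu_k)$ is within $C_0\delta_k$ of $\mathcal Z(K_k,W^*)$. Let the target $W^*$ vary in $J$, changing by at most the current $\delta$ from one block to the next.*

*Then the run can be continued forever in the valley so that, for $j\ge k$,*

$$|q_j|\le C\delta_j,\qquad \operatorname{dist}\big((h_j,\mu_j),\mathcal Z(K_j,W^*)\big)\le C\delta_j,\qquad C^{-1}\le\tau_j\le C.$$

*The bases stay in a compact subset of $\mathcal U$ and, where applicable, the angles stay in a compact set of regular angles.*

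**Proof.** For PR⁺ and HS⁺, choose a finite union $I$ of compact intervals of regular angles that contains $I_0$ in its interior. For PR⁺, choose it so that $\Theta>0$ at each left endpoint and $\Theta<0$ at each right endpoint. While $\chi\in I$, the vector $S=(S_1,\dots,S_{L-2})$ is bounded away from zero. For HZ and MHS⁺ it always is, by Lemma 3.3.

*Step I. Control of $\pi$ and $W$.* At the start of each block, $m_0=O(\delta)$, by hypothesis or by Lemma 3.4. For a small constant $\vartheta>0$, put

$$\alpha=W_0-W^*,\qquad \psi=\pi_0-2-\vartheta\alpha,\qquad V=|\alpha|+\frac{|\psi|}{2\vartheta}.$$

Lemma 3.2 provides an orbit at distance $O(V+\delta)$. We choose

$$q=-\psi\,S/\|S\|^2,$$

so Lemma 3.4 applies with $\Delta=O(V+\delta)$. Let $T=\sum_k\tau_k$, which lies in a fixed interval $[T_-,T_+]$ with $T_->0$. With primes denoting the next block, (3.10) and (3.11) give

$$\alpha'=(1-T\vartheta)\alpha+O(|\psi|+\delta+V^2),\qquad \psi'=T\vartheta^2\alpha+O(\vartheta|\psi|+\delta+V^2).$$

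The constants are independent of $\vartheta\le1$. Fixing $\vartheta$ small enough, we obtain

$$V'\le(1-2c_1)V+C_1(\delta+V^2),\qquad c_1=T_-\vartheta/4 .$$

Choose $C_*\ge2C_1/c_1$ such that $V\le C_*\delta$ initially. If $V\le C_*\delta$ and $\delta_*$ is small enough, then $V^2\le\delta$ and

$$V'\le(1-c_1)C_*\delta\le C_*\delta',$$

because $\delta'=\delta+O(\delta^2)$. Hence $\Delta=O(\delta)$ in every block.

Since $v$ increases by at least a fixed amount per step, $\sum_{j\ge k}\delta_j^2=O(\delta_k)$. By Lemma 3.1(c), the base moves by $O(\delta_k)$ in total. This completes the proof for HZ and MHS⁺.

*Step II. Control of the angle for PR⁺ and HS⁺.* We must show that $\chi$ stays in $I$. The first block changes it by $O(\delta)$, so consider a later block.

Write $\approx$ for equality up to $\delta o_k+O(\delta^2)$, where $o_k$ is a bounded sequence with $o_{k+2}=-o_k$. Such terms sum to $O(\delta^2)$ over a block, even after multiplication by coefficients of period two. By (3.8), all terms involving $B$ and $\kappa$ in (3.2) and (3.4) are of this kind.

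On step $k$ of the orbit, $h$ moves linearly from $h_k$ to $h_{k+1}$. The mean of $h^T\mu_k$ is 0, while $h^T\mu_{k+1}=-1$ and $h^T\mu_{k-1}=1$ throughout. Also, for two adjacent directions $\mu^TK\mu^\circ=O(\delta)$, so by (3.2) its variation along the step is $\approx0$. Integration of (3.4) therefore refines (3.17) to

$$\zeta_k\approx\tau_{k-1}m_k,\qquad y_k^Tu_{k-1}/e_k\approx\tau_km_k+4\delta\tau_k. \tag{3.19}$$

These relations also hold for $k=0$, with $\zeta_0=O(\delta^2)$, because the periodic orbits used for consecutive blocks differ by $O(\delta)$.

By (3.2), the angle of $K^{1/2}\mu$ changes by $\approx0$ during a step. At $w_{k+1}$ it increases by $\pi/2-\frac12m_{k+1}\sqrt{\tau_k\tau_{k+1}}+O(\delta^2)$. After removing one full turn, we obtain

$$\chi'-\chi=-\frac12\sum_{k=0}^3\zeta_{k+1}\sqrt{\tau_{k+1}/\tau_k}+O(\delta^2). \tag{3.20}$$

For HS⁺ the sum vanishes. The remainders have arbitrarily small total when $\delta_*$ is small, so $\chi$ stays in $I$.

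For PR⁺, equations (3.16) and (3.18)–(3.20) give

$$\chi'-\chi=-\Theta S_1(q_1-q_2)+O(\delta^2),\qquad \pi_4-\pi_0=S_1(q_1-q_2)+\nu\delta+O(\delta^2),$$

where $\nu=4\sum_{k=0}^3\tau_k(1+R_k)$ is positive and bounded away from zero. The quantity $\chi+\Theta(\chi)(\pi_0-2)$ differs from $\chi$ by $O(\delta)$, and it changes over the block by

$$\nu\,\Theta(\chi)\,\delta+O(\delta^2).$$

In a fixed neighborhood of each endpoint of $I$, this change points into $I$. Its size is $O(\delta)$, so for small $\delta_*$ the angle never reaches an endpoint. □

### 3.4. Entering the valley

The next lemma shows that the required state can be reached from $d_0=-g_0$ in one step.

**Lemma 3.6.** *There are $W^*,C_0>0$ such that, for every sufficiently small $\delta$, there is a nonempty open set of initial weights with the following property. The function $E$ has a local minimizer $w_1$ on the first search ray that satisfies (2.1), lies in the valley and has $\delta_1\le2\delta$. The base is within $C_0\delta$ of $(b_0,c^\dagger)$, and $(h_1,\mu_1)$ is within $C_0\delta_1$ of $\mathcal Z(K_1,W^*)$. For PR⁺ and HS⁺, the angle lies in a fixed compact set of regular angles.*

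**Proof.** Write $\phi_0=\phi(b_0)$, $\phi_0'=\phi'(b_0)$ and $\hat f=f/\|f\|$. Let $\epsilon_*$ and $K_*$ be the values of $\epsilon$ and $K$ at $\delta=0$, $\bar b=b_0$. For $z$ near $z^*$, decompose $z_1=s\hat f+z^\perp$ with $z^\perp\perp f$, and put

$$D=\frac{2\epsilon_*\delta^2}{1+\phi_0^2},\qquad u_c=-\phi_0+\delta(z_0-c^\dagger).$$

We seek $w_0=(b_0,a_0,v_0,c_0)$, with $a_0=\delta z^\perp/\phi_0'+\alpha\hat f$, such that

$$\hat f^T\nabla_aE=-D\delta^2s/\phi_0',\qquad \partial_vE=-D,\qquad \partial_cE=-Du_c. \tag{3.21}$$

At $(\alpha,v_0,c_0)=(0,0,c^\dagger)$ these equations hold up to $O(\delta^2)$, because $\sum_i\ell_i'(c^\dagger)=0$ and $f^Tz^\perp=0$. Their Jacobian determinant there, for $\delta=0$, is

$$-(\phi_0'\|f\|)^2\sum_i\ell_i''(c^\dagger)\ne0.$$

So there is a solution, smooth in $(z,\delta)$, with $\alpha$, $v_0$ and $c_0-c^\dagger$ all $O(\delta^2)$. Since $\nabla_xE(w_0)=v_0[\phi_0'\,(0,f)+O(\delta)]$, the first equation gives $v_0=O(\delta^4)$. Thus $d_0=Du_0$, where $u_0$ has $v$-component 1, $c$-component $u_c$ and $x$-component

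$$\delta^2(0,s\hat f)/\phi_0'+O(\delta^3).$$

Let $w_1$ be the point of this ray with $v_1=1/\delta$. Then

$$x_1=(b_0,\delta z_1/\phi_0')+O(\delta^2),\qquad c_1=-\phi_0/\delta+z_0+O(\delta^2).$$

Hence $\delta\nabla_xE(w_1)$ is smooth in $(z,\delta)$ and equals $\phi_0'\nabla F(z)$ at $\delta=0$. By the implicit function theorem, any $h_1$ in a fixed ball is attained by some $z=z^*+O(\delta)$ that depends continuously on $h_1$.

The base is

$$\bar b=b_0-\delta(z_0-c^\dagger)/\phi_0'+O(\delta^2),\qquad \bar c=c^\dagger+O(\delta^2).$$

So $Z=Z^*(\delta)+O(\delta)$ at $w_1$, and the incoming slope is $\mu_1^-=\bar\mu+O(\delta)$, where

$$\bar\mu=\frac{(z_0^*-c^\dagger,\ z_1^*+\hat f\hat f^Tz_1^*)}{\epsilon_*\phi_0'} .$$

We have $\bar\mu\ne0$, since $z_1^*=0$ would imply $\Gamma=0$.

Choose $\mu^\perp\perp\bar\mu$ of the same length as $\bar\mu$, and put $\bar h=(\bar\mu+j\mu^\perp)/\|\bar\mu\|^2$. Then $\bar h^T\bar\mu=1$. The condition

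$$\bar\mu^TK_*\big(\bar\mu-2\bar h/\|\bar h\|^2\big)=0$$

is a quadratic equation in $j$ whose roots have product $-1$. For either root, $(\bar h,\bar\mu-2\bar h/\|\bar h\|^2)$ belongs to $\mathcal Z(K_*,W^*)$, where $W^*=\bar h^TK_*^{-1}\bar h$.

By (3.3), $q_1=h_1^T\bar\mu-1+O(\delta)$. The intermediate value theorem gives a choice $h_1=(1+O(\delta))\bar h$ with $q_1=0$. Then $g_1^Tg_0=0$ and $\|s_0\|>1$, so all four methods have $\beta_1=\|g_1\|^2/\|g_0\|^2$. Therefore

$$\pi_1=D\|u_0\|^2/e_1=2+O(\delta),$$

which proves the distance estimate.

For HS⁺ the limiting angle is regular by Assumption 3. For PR⁺ the two roots $j$ give opposite orientations, and hence opposite angles modulo $\pi/2$. Since $\chi^\circ\not\equiv-\chi^\circ$ modulo $\pi/2$, one of them is regular.

As $\delta\to0$, the decrease $E(w_0)-E(w_1)$ tends to $F(c^\dagger,0)-F(z^*)>0$, while $\eta_0|g_0^Td_0|=O(\delta)$. Thus (2.1) holds strictly. By (3.4), $w_1$ is a nondegenerate local minimizer on the ray, so it persists and moves continuously when $w_0$ is perturbed. After enlarging $C_0$, all conclusions hold in a neighborhood of $w_0$. □

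We can now establish the main result.

**Theorem 3.1.** *Suppose that Assumptions 1 and 2 hold. Consider Algorithm 1 with HZ or MHS⁺, or with PR⁺ or HS⁺ if Assumption 3 also holds. There are constants $\gamma,C>0$ such that, for all admissible $\sigma_1,\sigma_2$ and every $\varepsilon>0$, there is a nonempty open set $\Omega\subset\mathbb R^{n+3}$ with the following property.*

*For each $w_0\in\Omega$ there are learning rates satisfying (2.1) such that $g_1^Td_0=0$, $E(w_k)\to F(z^*)$ and, for all $k\ge1$:*

*(i) $\gamma\le\|g_k\|\le C$ and $v_k\ge k/C$;*

*(ii) $|g_{k+1}^Td_k|\le\min\{\varepsilon,C/k\}\,|g_k^Td_k|$;*

*(iii) $\beta_k>0$, $\;g_k^Td_k\le-\frac12\|g_k\|^2$ and $|g_k^Tg_{k-1}|\le\varepsilon\|g_k\|^2$.*

*From the same $w_0$ there is also a run satisfying (2.1) and (iii) in which*

$$\|g_k\|\to\infty,$$

*and in which $|g_{k+1}^Td_k|/|g_k^Td_k|$ is at most $\varepsilon$ and tends to zero.*

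**Proof.** Take the first step from Lemma 3.6 with $\delta$ small. Continue by Lemma 3.5 with a constant target $W^*$. The constants in these lemmas do not depend on $\delta$.

The estimates of Lemma 3.5 give (i), and (3.1) gives $E(w_k)\to F(z^*)$. We have $p_k=2+O(\delta_k)$ and $q_k=O(\delta_k)$, with $\delta_k\le\min\{2\delta,C/k\}$. This gives (ii) and the second condition in (2.1), after enlarging $C$ and decreasing $\delta$. Integrating (3.12) yields

$$\frac{E(w_k)-E(w_{k+1})}{\eta_k|g_k^Td_k|}=\frac12+O(\delta_k),$$

so the first condition in (2.1) holds as well.

Positivity of $\beta_k$ was shown in Lemmas 3.4 and 3.6. For MHS⁺ we have $g_k^Td_k=-\|g_k\|^2$. For the other methods,

$$g_k^Td_k=-(1+O(\delta_k^3))\,p_k/\omega_k=-(1+O(\delta_k))\|g_k\|^2.$$

Finally $g_1^Tg_0=0$, and Lemma 3.2 gives $g_k^Tg_{k-1}=O(\delta_k)$ for $k\ge2$. This proves (iii).

For the second run, we double the target in successive stages. While the target is constant, the conclusion of Lemma 3.5 supplies its hypotheses at every later block, with fixed $C_0$, $\mathcal U_0$ and $I_0$. Let $C'$ and $\delta_*'$ be the constants of that lemma for these data and $J=[W^*,2W^*]$.

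In stage $l$, wait until $\delta\le\delta_*'$ and $C'\delta$ is so small that the estimates above give (2.1), (iii) and relative errors below $\varepsilon/l$ for all targets in $J$. Then raise the target by $\delta$ per block, stopping at $2W^*$. This takes finitely many blocks, because the $\tau_k$ are bounded and so $\sum\delta_k=\infty$. Repeating the stages gives $W_k\to\infty$. Since $K_k\in\mathcal K$, it follows that $\|g_k\|\ge\|h_k\|\to\infty$. □

**Remark.** The set $\Omega$ is small. It lies near the stationary point $(b_0,0,0,c^\dagger)$, so $\|g_0\|$ is small, but $\gamma$ does not depend on $\varepsilon$, $\sigma_1$ or $\sigma_2$.

## 4. Training problems

In this section $\phi$ is the logistic function or the hyperbolic tangent. Then $\phi'>0$ and $\phi''$ takes both signs, so $b_0$ exists whenever $\Gamma\ne0$. Taking a base with $\Gamma\phi''(\bar b)<0$ in Section 3.1 shows also that $\inf E<F(z^*)$. The runs with bounded gradients in Theorem 3.1 therefore approach a suboptimal error, equal to that of a model with no hidden layer.

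### 4.1. Almost every training set

We consider three standard losses:

- squared error with logistic output, $\ell_i(N)=\frac12(\sigma(N)-t_i)^2$, with targets in $\mathcal T=(0,1)$;
- cross-entropy, $\ell_i(N)=\log(1+\exp N)-t_iN$, with targets in $\mathcal T=(0,1)$;
- squared error with linear output, $\ell_i(N)=\frac12(N-t_i)^2$, with targets in $\mathcal T=\mathbb R$.

**Theorem 4.1.** *Let $P\ge n+2$ and use one of these losses. For Lebesgue almost every training set in $(\mathbb R^n\times\mathcal T)^P$ for which $F$ attains its minimum, Assumptions 1 and 2 hold, and so does Assumption 3 if $n=1$. For the last two losses, $F$ attains its minimum for almost every training set.*

*Consequently Theorem 3.1 applies to these training sets, for HZ and MHS⁺ with any $n$, and for PR⁺ and HS⁺ with $n=1$.*

**Proof.** In each case $\ell_i'(N)=B_0(N)(o(N)-t_i)$, where $B_0>0$ and $o:\mathbb R\to\mathcal T$ is an analytic bijection with $o'>0$. Let $\bar t$ be the mean target and put $c^\dagger=o^{-1}(\bar t)$. Then $\sum_i\ell_i'(c^\dagger)=0$ and $\sum_i\ell_i''(c^\dagger)>0$. The vector $f$ is a positive multiple of $\sum_i(\bar t-t_i)\xi_i$, so it is nonzero almost everywhere. In that case $(c^\dagger,0)$ does not minimize $F$, and Assumption 2 holds for any global minimizer $z^*$.

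Let $\Xi$ be the matrix with rows $\bar\xi_i^T$. The inputs for which $\Xi$ is rank deficient form an algebraic set of codimension $P-n\ge2$. Its complement is therefore connected and has full measure. On this complement $F$ is coercive for the last two losses.

We parametrize the pairs consisting of a full-rank training set and a stationary point $z$ of $F$ by triples $(\Xi,z,\rho)$, where $\rho_i=\ell_i'(N_i)$ and $N=\Xi z$. The constraints are

$$\Xi^T\rho=0,\qquad t_i=o(N_i)-\rho_i/B_0(N_i)\in\mathcal T .$$

For fixed $(\Xi,z)$, the admissible $\rho$ form a convex open neighborhood of 0 in $\ker\Xi^T$. The triples thus form a connected analytic manifold of dimension $P(n+1)$, the dimension of the space of training sets. None of the following analytic functions vanishes identically on it.

1. *The determinant and the discriminant of $H$.* At $z=0$ and $\rho=0$, the matrix $H$ is a positive multiple of $\Xi^T\Xi$. Take $\Xi$ with orthogonal columns of different lengths.

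2. *The number $\Gamma=\sum_i\rho_iN_i^2$.* Let $N_i$ be the first coordinate of $\xi_i$. Since $P\ge n+2$, the inputs can be chosen so that the vector $(N_i^2)$ lies outside the range of $\Xi$. Some small $\rho\in\ker\Xi^T$ then gives $\Gamma\ne0$.

3. *For $n=1$, the determinant of the vectors $\mathbf n=(z_0-c^\dagger,2z_1)$ and $H\mathbf n$.* Take $\rho=0$, $z=(0,s)$ and inputs with mean $\langle\xi\rangle\neq0$. As $s\to0$, the vector $\mathbf n/s$ tends to $(-\langle\xi\rangle,2)$, while the first coordinate of $H\mathbf n/s$ tends to a positive multiple of $\langle\xi\rangle$. Since $H$ is positive definite, $\mathbf n$ is not an eigenvector for small $s\ne0$.

The zero sets of these functions have measure zero, and so do their images under the smooth projection to training sets. Outside these images, every minimizer of $F$ has the required properties. □

### 4.2. A classification problem with eleven patterns

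Binary targets form a null set, so we give an example for them, using the squared error with logistic output as in [8]. The table lists the data and the relevant values at $z^*=(-\log3,\log3)$.

| Input $\xi$ | Targets | Output | Sum of $\ell_i'$ | Sum of $\ell_i''$ |
|---|---|---|---|---|
| 0 | 0, 0, 0, 0 | 1/4 | 3/16 | 15/64 |
| 1 | 1, 1, 1 | 1/2 | −3/8 | 12/64 |
| 2 | 0, 0, 1, 1 | 3/4 | 3/16 | 3/64 |

Hence

$$\nabla F(z^*)=0,\qquad H=\frac3{32}\begin{pmatrix}5&3\\3&4\end{pmatrix},\qquad \Gamma=\frac38\log^23,\qquad F(z^*)=\frac98 .$$

For $c^\dagger=\log(5/6)$ we have

$$\sum_i\ell_i'(c^\dagger)=0,\quad \sum_i\ell_i''(c^\dagger)=11\sigma'(c^\dagger)^2,\quad f=-2\sigma'(c^\dagger),\quad F(c^\dagger,0)=\frac{15}{11}>\frac98.$$

The vector in Assumption 3 is $(\log\frac25,\log9)$. Its first coordinate is negative and that of its image under $H$ is positive, so it is not an eigenvector. All three assumptions hold, and Theorem 3.1 applies to all four methods.

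### 4.3. Wider networks

Consider a network with $M$ hidden neurons and output pre-activation $\sum_jv_j\phi(x_j^T\bar\xi)+c$. By permutation symmetry, the gradient is tangent to the subspace on which all hidden neurons have the same weights. Each of the four methods therefore preserves this subspace.

In the orthonormal coordinates $x=\sqrt M\,x_j$, $v=\sqrt M\,v_j$ and $c$, the restricted error is (1.1) with activation $\sqrt M\,\phi(\cdot/\sqrt M)$. The assumptions are unaffected. Theorems 3.1 and 4.1 thus hold for every width, with $\Omega$ open relative to this subspace.

## 5. Conclusions

The convergence guarantees of HZ and MHS⁺ do not extend to networks with one hidden layer, and those of PR⁺ and HS⁺ already fail for networks with one input. Failing runs exist for almost every training set covered by Theorem 4.1. They are not excluded by sufficient descent, by truncation, by Powell's orthogonality test, or by any fixed positive line search tolerance. The conditional theorems of [5,6,8] are not contradicted, and they apply once a weight decay term makes the level sets bounded.

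Our construction chooses the line search errors, and it leaves open whether failure can occur with exact line searches or with a particular line search code. It also leaves open PR⁺ and HS⁺ on generic data with several inputs, and networks with more than one hidden layer.
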